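# Sampled-Data Adaptive Control of Reaction-Diffusion PDE-ODE Cascades with Exact Identification of the Spatially-Varying Reaction Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs a batch least-squares identifier for a boundary-controlled reaction-diffusion PDE-ODE cascade. The reaction coefficient $\lambda\in L^2(0,1)$ and the controllable ODE pair $(A,B)$ are unknown, and no bound on them is available. The diffusion and boundary coefficients are known. The full state is measured without noise, but only when the piecewise-constant input is updated. For every sampling period and every initial state, finitely many samples determine $(\lambda,A,B)$ exactly, provided that the generating function of the input is not meromorphic in the whole plane. Every finite-valued input that is not eventually periodic qualifies. The data certify when $\lambda$ has been determined, and no Nyquist condition on $A$ is needed. Certainty equivalence then gives global exponential regulation at any prescribed rate, with any prescribed dwell time. A randomized self-triggered experiment, which uses large pulses, determines the cascade almost surely in $2n+9$ sampling intervals, where $n$ is the order of the ODE. The identification of $\lambda$ extends to smooth bounded domains in two and three dimensions. Some condition on the input is necessary: for long sampling periods, an alternating input can produce identical samples in a stable plant and an unstable one.

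## I. Introduction

### A. State of the art

**Adaptive and Event-Triggered Boundary Control of Reaction-Diffusion PDEs.** In thermal and chemical processes the reaction rate varies in space and is seldom known, while sensing and actuation take place at discrete instants. Lyapunov-based adaptive designs accommodate an unknown function $\lambda(x)$ [2], [3]. Sampled-data and event-triggered designs are available for known plants [4], [5]. Yuan, Wang and Diagne [1] join these two lines for a PDE-ODE cascade. Their controller monitors the full state continuously, uses known parameter bounds, and gives asymptotic regulation without identifying the plant. Switching controllers can stabilize large classes of unknown infinite-dimensional systems [6], also without identifying them.

**Batch Least-Squares Identifiers.** The batch least-squares identifier (BaLSI) originating in [7] gives exact identification in finite time together with exponential regulation. It has been developed for reaction-diffusion PDEs [8] and parabolic PDE-ODE cascades [9], [10], with finitely many unknown constants and continuous measurements. Its extension to spatially distributed coefficients is stated as an open problem in [1], which also lists self-triggered implementation as future work. With continuous measurements, one can solve the PDE for $\lambda$ wherever $u\neq0$. Sampled measurements provide neither time derivatives nor time integrals of $u$, and the problem becomes a nonlinear inverse problem.

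**Recovery of a Potential from Snapshots.** Uniqueness of $\lambda$ from a final profile is classical under sign and monotonicity conditions [11], [12]. Generic local well-posedness is proved in [13]. Contraction and stability estimates for related problems hold in dissipative settings at large observation times [14], [15]. The recent result [16] assumes that the potential is known on a subdomain. Adaptive control has to allow unstable plants, sign-changing initial states and non-monotone inputs.

**Identification from Sampled Data.** Linear combinations of shifted data are again trajectories. This fact underlies the fundamental lemma [17] and dynamic mode decomposition [18]. Recovery of a continuous-time matrix is obstructed by aliasing, which can be removed by using several sampling periods [19] or known multisine inputs [20].

### B. Contributions

The paper solves the problem raised in [1] for the reaction coefficient, using sampled measurements only. To our knowledge, the following results are new.

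- **Exact identification of a function at any sampling period.** Under one condition on the input, independent of the plant and the initial state, finitely many profiles single out $\lambda$ in all of $L^2$ (Theorem 1). This holds in dimensions up to three, and the reconstruction is locally Lipschitz stable. The condition cannot be dropped (Theorem 5).
- **Absence of aliasing and exponential regulation.** In the one-dimensional cascade, the same inputs single out a controllable pair $(A,B)$ among all pairs, even at pathological sampling periods (Theorem 2). The resulting adaptive controller needs no parameter bounds and achieves any prescribed decay rate (Theorem 3).
- **A number of events independent of the unknown parameters.** A randomized self-triggered experiment with large pulses determines $\lambda$ almost surely in $2d+4$ sampling intervals in dimension $d\le3$. For the one-dimensional cascade, $2n+9$ intervals determine all parameters (Theorem 4).

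Several ideas are borrowed. Dividing by a positive profile to obtain a fixed-point equation goes back to [11]. Combining shifted data is as in [17], [18]. The excitation condition resembles the description of cyclic vectors of the backward shift [22]. The dimension counts in Theorem 4 follow the pattern of [21].

Sections II and III give the problem and the nominal controller. Section IV constructs the identifier, and Section V closes the loop. Section VI treats self-triggering, and Section VII gives the counterexample.

### C. Notation

1. $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2$ or $L^2\times\mathbb R^n$. We also use $\|\cdot\|$ for operator norms.
2. $u[t]$ is the profile at time $t$, and $z(t)=(u[t],X(t))$.
3. $C$ is a positive constant that may change from line to line.

## II. Problem Formulation

The plant is the cascade of [1]:

$$\dot X(t)=AX(t)+Bu(0,t),\tag{1}$$
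$$u_t=u_{xx}+\lambda(x)u,\qquad x\in(0,1),\tag{2}$$
$$u_x(0,t)=0,\qquad u_x(1,t)+qu(1,t)=U(t),\tag{3}$$

where $X(t)\in\mathbb R^n$ and $q\ge0$ is known. Results about $\lambda$ alone are proved for the more general equation

$$u_t=\Delta u+\lambda(x)u\ \text{ in }\Omega,\qquad \partial_\nu u+qu=\beta U(t)\ \text{ on }\partial\Omega.\tag{4}$$

Here $\Omega\subset\mathbb R^d$, $d\le3$, is bounded, connected and smooth. The functions $q,\beta\ge0$ are smooth and known, $\beta\not\equiv0$, and $U$ is scalar.

**Assumption 1.** The unknown coefficient $\lambda\in L^2(\Omega)$ is real. In the cascade, the unknown pair $(A,B)$ is controllable.

**Assumption 2.** A dwell time $\tau>0$ is prescribed. The state is measured exactly, and only at times $0=t_0<t_1<\cdots$ with $t_{j+1}-t_j\ge\tau$. The input equals a constant $U_j$ on $[t_j,t_{j+1})$.

Write $u_j=u[t_j]$ and $z_j=z(t_j)$. A coefficient $\lambda'\in L^2$, or a triple $(\lambda',A',B')$, is *consistent* with a record if it reproduces the samples from the same initial state and input. The pair $(A',B')$ need not be controllable.

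Let $H_\lambda=\Delta+\lambda$ on $\mathcal D=\{v\in H^2(\Omega):\partial_\nu v+qv=0\}$. Denote its eigenvalues by $\mu_0\ge\mu_1\ge\cdots$ and its orthonormal eigenfunctions by $\varphi_k$. Fix a smooth $\ell$ with $\partial_\nu\ell+q\ell=\beta$. A constant input $V$ applied from the profile $v$ gives

$$u[t]=e^{tH_\lambda}v+VS_\lambda(t),\qquad S_\lambda(t)=\ell-e^{tH_\lambda}\ell+\int_0^te^{sH_\lambda}(\Delta\ell+\lambda\ell)\,ds.\tag{5}$$

For $t>0$ this profile lies in $H^2$ and satisfies (4). By Green's formula,

$$\frac{d}{dt}\langle u,\varphi_k\rangle=\mu_k\langle u,\varphi_k\rangle+b_kV,\qquad b_k=\int_{\partial\Omega}\beta\varphi_k.\tag{6}$$

Define $\Phi(\kappa)=\kappa/(1-e^{-\tau\kappa})$, with $\Phi(0)=1/\tau$.

**Lemma 1.** There is a nondecreasing function $L(M)\ge1/\tau$, depending only on $\Omega,q,\beta,\tau$, such that the following hold whenever $\|\lambda\|,\|\lambda'\|\le M$.

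(a) $H_\lambda$ is self-adjoint with compact resolvent, $H_\lambda\le L(M)$, and $\|v\|_\infty+\|v\|_{H^2}\le L(M)(\|H_\lambda v\|+\|v\|)$ on $\mathcal D$.

(b) For $F=\Phi$, and for $F(\kappa)=\kappa^ie^{t\kappa}$ with $i\in\{0,1,2\}$ and $t\in[\tau,2\tau]$,
$$\|F(H_\lambda)\|\le L(M),\qquad\|F(H_\lambda)-F(H_{\lambda'})\|\le L(M)\|\lambda-\lambda'\|.$$

(c) The eigenvalue $\mu_0$ is simple, $\varphi_0$ can be chosen positive on $\overline\Omega$, and $S_\lambda(\tau)\ge1/L(M)$ on $\overline\Omega$.

*Proof.* See the Appendix. ∎

In the cascade, uniqueness for second-order ODEs shows that every $\mu_k$ is simple, that $\varphi_k(0)\ne0$, and that $b_k=\varphi_k(1)\neq0$. Agmon's inequality gives $|u(0,t)|\le Ct^{-1/4}(\|v\|+|V|)$ on bounded time intervals. Hence (1) is well posed, and the free cascade is a $C_0$-semigroup that is compact for $t>0$. Under periodic sampling $t_j=j\tau$,

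$$u_{j+1}=Tu_j+gU_j,\qquad z_{j+1}=\mathcal Tz_j+\mathbf gU_j.\tag{7}$$

Here $T=e^{\tau H_\lambda}$ and $g=S_\lambda(\tau)$. The operator $\mathcal T$ is compact and block triangular, with diagonal blocks $T$ and $e^{A\tau}$. The first component of $\mathbf g$ is $g$.

## III. Nominal Sampled-Data Control Design

For known parameters we use a standard modal design.

**Lemma 2.** For the cascade under Assumption 1 and any $\sigma>0$, there are a period $h\in[\tau,2\tau]$ and a bounded linear functional $K$ such that $U_j=Kz(jh)$ gives $\|z(t)\|+|U(t)|\le Ce^{-\sigma t}\|z(0)\|$.

*Proof.* Let $\Pi$ be the spectral projection of the free cascade for its eigenvalues in $\operatorname{Re}s\ge-\sigma$. By compactness of the semigroup, $\Pi$ has finite rank and the free motion on $\ker\Pi$ decays faster than $e^{-\sigma t}$ [25, Sec. V.3].

An eigenvector $(\psi,\omega)$ of the transposed generator, with eigenvalue $s$, satisfies
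$$\psi''+\lambda\psi=s\psi,\quad\psi'(0)=-\omega^TB,\quad\psi'(1)+q\psi(1)=0,\quad\omega^TA=s\omega^T.$$
Integration by parts shows that $U$ enters the equation of $\int\psi u+\omega^TX$ with coefficient $\psi(1)$. If $\psi(1)=0$, then $\psi=0$ and $\omega^TB=0$, so $\omega=0$ by controllability. By the Hautus test, the finite-dimensional system for $\Pi z$ is controllable.

Sampling preserves this controllability for all but finitely many $h\in[\tau,2\tau]$ [24, Sec. 3.4]. Choose such an $h$ and a dead-beat gain for $\Pi z$. After $\operatorname{rank}\Pi$ steps, both $\Pi z$ and $U$ vanish, and the estimate follows. ∎

We fix one such choice of $(h,K)$ for each plant.

## IV. Batch Least-Squares Identifier Design

Throughout this section $t_j=j\tau$.

### A. Identifier for the Reaction Coefficient

Three profiles bound a time derivative, with a constant that does not depend on the coefficient. This replaces a priori bounds.

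**Lemma 3.** Let $w$ solve (4) on $[-\tau,\tau]$ with any coefficient $p\in L^2$ and a constant input. Then
$$\tau^2\|\Delta w[0]+p\,w[0]\|^2\le\|w[0]-w[-\tau]\|^2+\|w[\tau]-w[0]\|^2.$$

*Proof.* By (6), the component of $w_t[s]$ along an eigenfunction of $H_p$ has the form $ae^{\kappa s}$ with $\kappa$ real. If $\kappa\ge0$, its integral over $[0,\tau]$ has modulus at least $\tau|a|$. If $\kappa\le0$, the same holds over $[-\tau,0]$. Square and sum over the eigenfunctions. ∎

At event $N\ge3$, call $c=(c_1,\dots,c_{N-2})$ *admissible* if

$$\sum_jc_jU_j=\sum_jc_jU_{j+1}=0,\tag{8}$$

and put $y_i=\sum_jc_ju_{j+i}$ for $i=0,1,2$. By (7), every consistent $\lambda'$ satisfies

$$y_1=e^{\tau H_{\lambda'}}y_0,\qquad y_2=e^{\tau H_{\lambda'}}y_1.\tag{9}$$

The identifier looks for a positive combination that evolves almost like a single exponential:

$$\begin{aligned}&\text{minimize }\ \rho^2=\|y_1-e^{\mu\tau}y_0\|^2+\|e^{-\mu\tau}y_2-y_1\|^2\\&\text{over }\mu\in\mathbb R\text{ and admissible }c\text{ with }y_1\ge1\text{ on }\overline\Omega.\end{aligned}\tag{10}$$

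For fixed $\mu$ this is a convex least-squares problem involving only the data. If it is feasible, the identifier takes any feasible pair whose $\rho$ is within $1/N$ of the infimum. It sets $\hat p=-\Delta y_1/y_1$ and performs the test

$$\rho\,L(\|\hat p\|+1)\le\tfrac12.\tag{11}$$

If the test is passed, it returns $\hat\lambda=\mu+\lim_mp^{(m)}$, where $p^{(0)}=\hat p$, $p^{(m+1)}=\Psi(p^{(m)})$, and

$$\Psi(p)=\hat p+\frac{\Phi(H_p)(y_1-e^{\mu\tau}y_0)}{y_1}.\tag{12}$$

**Lemma 4.** For any input, if (11) holds, then $\lambda$ is the only consistent coefficient in $L^2(\Omega)$, and $\|\mu+p^{(m)}-\lambda\|\le2^{-m-1}$. Moreover, there is $\rho_*>0$, independent of the input and the initial state, such that every feasible pair with $\rho\le\rho_*$ passes the test.

*Proof.* Let $\mathcal B$ be the closed unit ball of $L^2$ centered at $\hat p$. By Lemma 1(b), (11) and $y_1\ge1$, the map $\Psi$ sends $\mathcal B$ into the concentric ball of radius $1/2$ and has Lipschitz constant at most $1/2$.

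Let $\lambda'$ be consistent and put $p=\lambda'-\mu$. By (9), the profiles $e^{\mu\tau}y_0$, $y_1$, $e^{-\mu\tau}y_2$ are consecutive samples of a free solution with coefficient $p$. Since $H_py_1=(p-\hat p)y_1$, Lemma 3 gives

$$\|p-\hat p\|\le\|H_py_1\|\le\rho/\tau.\tag{13}$$

Under (11) the right side is at most $1/2$, so $p\in\mathcal B$. The identity $\Phi(\kappa)(e^{\tau\kappa}-1)=\kappa e^{\tau\kappa}$ yields $H_py_1=\Phi(H_p)(y_1-e^{\mu\tau}y_0)$, which says that $p=\Psi(p)$. The contraction principle proves the first assertion.

Estimate (13) holds for every feasible pair. Apply it to the true coefficient and pair with $\varphi_0$:
$$|\mu_0-\mu|\int_\Omega\varphi_0\le|\mu_0-\mu|\langle y_1,\varphi_0\rangle\le\rho/\tau.$$
For $\rho\le1$ this bounds $\mu$, and then (13) bounds $\|\hat p\|$, in terms of the plant and $\tau$ alone. Hence (11) holds for all small $\rho$. ∎

### B. Excitation

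Call a sequence $(U_j)$ *exciting* if the formal series $\sum_jU_j\zeta^j$ is not the Taylor series of a function meromorphic on all of $\mathbb C$. Three examples follow.

- Any finite-valued sequence that is not eventually periodic is exciting. By Szegő's theorem, its series has the unit circle as a natural boundary [23, Ch. 11].
- The sequence $U_j=\varepsilon r^j/(j+1)$ is exciting for all $\varepsilon,r>0$, because its series has a logarithmic singularity. Exciting inputs can thus be small and decay exponentially.
- If $K$ is any bounded linear feedback and $(d_j)$ is exciting, then so is $U_j=Kz_j+d_j$. Otherwise the generating functions of $U_j$ and $z_j$, and hence of $d_j$, would be meromorphic.

**Lemma 5.** Let $z_{j+1}=\mathcal Tz_j+\mathbf gU_j$ in a real Hilbert space, with $\mathcal T$ compact and $(U_j)$ exciting. Let $\mathcal R$ be the closed span of the vectors $\mathcal T^i\mathbf g$, $i\ge0$. For every $e\in\mathcal R$ and $\eta>0$ there are $N$ and an admissible $c$ with $\|\sum_jc_jz_j-e\|<\eta$. One $N$ serves for all $z_1$ in a given compact set.

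*Proof.* Let $\mathcal V$ be the span of the vectors $(z_j,U_j,U_{j+1})$, $j\ge1$, and let $(\psi,a_0,a_1)$ be orthogonal to $\mathcal V$. Since $\mathcal T$ is compact, the functions
$$f(\zeta)=\langle\psi,(I-\zeta\mathcal T)^{-1}z_1\rangle,\qquad G(\zeta)=\langle\psi,(I-\zeta\mathcal T)^{-1}\mathbf g\rangle$$
are meromorphic on $\mathbb C$ and holomorphic at $0$. Put $\widehat U=\sum_{j\ge1}U_j\zeta^{j-1}$. Multiplying the $j$th orthogonality relation by $\zeta^j$ and summing gives the identity of formal series
$$\big(a_1+a_0\zeta+\zeta^2G(\zeta)\big)\widehat U=a_1U_1-\zeta f(\zeta).$$
If the first factor were nonzero, $\widehat U$ would be the expansion of a quotient of meromorphic functions, contrary to excitation. Thus $a_0=a_1=0$ and $G=0$, that is, $\psi\perp\mathcal R$.

It follows that $\overline{\mathcal V}\supset\mathcal R\times\mathbb R^2$. In particular, $\mathcal V$ projects onto $\mathbb R^2$, so it contains two fixed vectors with last components $(1,0)$ and $(0,1)$. Approximate $(e,0,0)$ by elements of $\mathcal V$, and subtract small multiples of these two vectors to enforce (8) exactly.

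For fixed $c$, admissibility does not involve $z_1$, and the required inequality is an open condition on $z_1$. A finite subcover gives the last assertion. ∎

**Theorem 1.** Consider (4) under Assumptions 1 and 2, with any period $\tau>0$, any $u_0\in L^2$, and an exciting input.

1. There is $N_0$ such that (11) holds at every event $N\ge N_0$. Then $\hat\lambda=\lambda$, and no other coefficient in $L^2(\Omega)$ is consistent.
2. For a fixed plant and input sequence, one $N_0$ serves for all $u_0$ in a bounded set.
3. For a record satisfying (11), there are $\eta_0,C_0>0$ with the following property. If each sample is perturbed by at most $\eta\le\eta_0$ in $H^2$, then (12), run with the same $(c,\mu)$, converges and gives $\|\hat\lambda-\lambda\|\le C_0\eta$.

*Proof.* Apply Lemma 5 to the first system in (7). By Lemma 1(c),
$$e^{-i\mu_0\tau}T^ig\to\langle g,\varphi_0\rangle\varphi_0\neq0\qquad\text{as the integer }i\to\infty,$$
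so $\varphi_0\in\mathcal R$. Take $e=a\varphi_0$ with $ae^{\mu_0\tau}\min\varphi_0=2$. If $\|y_0-e\|<\eta$, then $y_1=Ty_0\ge2-C\eta$ by Lemma 1(a),(b), and the choice $\mu=\mu_0$ gives $\rho\le C\eta$.

Admissible vectors remain admissible when padded with zeros. Hence (10) is eventually feasible and its infimum tends to zero. Lemma 4 gives the first assertion. The second follows because $u_1=Tu_0+gU_0$ ranges over a relatively compact set.

A perturbation of size $\eta$ changes $\hat p$ and $y_1-e^{\mu\tau}y_0$ by $O(\eta)$ in $L^2$, and changes $1/y_1$ by $O(\eta)$ in $L^\infty$. For small $\eta$, the perturbed map is therefore a $3/4$-contraction of the original ball $\mathcal B$, and it differs from $\Psi$ there by $O(\eta)$. The perturbed starting point lies in $\mathcal B$, and the fixed point moves by $O(\eta)$. ∎

### C. Identifier for the ODE Matrices

Once $\lambda$ is known, (5) supplies $u(0,t)$ between the samples. The identifier then minimizes

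$$\sum_{j<N}\Big|X(t_{j+1})-e^{A'\tau}X(t_j)-\int_0^\tau e^{A'(\tau-s)}B'u(0,t_j+s)\,ds\Big|^2\tag{14}$$

over all $(A',B')\in\mathbb R^{n\times n}\times\mathbb R^n$. The minimum is zero, and the minimizers are the consistent pairs.

Put $Z(t)=(X(t),u(0,t))$. For $\delta=(\omega,a)\in\mathbb C^{n+1}$, define

$$r_\delta(s)=\omega^T\operatorname{adj}(sI-A)B+a\det(sI-A).\tag{15}$$

This polynomial has degree at most $n$. By controllability, it vanishes identically only if $\delta=0$.

**Lemma 6.** For arbitrary sampling times, suppose that $(\lambda,A',B')$ is consistent with $z_0,\dots,z_N$ and that $(A',B')\neq(A,B)$. Then there are $\alpha\in\mathbb C$ and $\delta\in\mathbb C^{n+1}\setminus\{0\}$ with

$$\int_{t_j}^{t_{j+1}}e^{-\alpha s}\delta^TZ(s)\,ds=0,\qquad0\le j<N.\tag{16}$$

*Proof.* The difference $W$ of the two ODE states vanishes at the sampling times. It satisfies $\dot W=A'W+EZ$, where $E=[A-A',\,B-B']\neq0$. Express $W$ in a complex basis in which $A'$ is upper triangular. Let $\delta^T$ be the last nonzero row of the transformed $E$, say row $i$. The components of $W$ below row $i$ vanish identically. Hence $\dot W_i=\alpha W_i+\delta^TZ$, where $\alpha$ is a diagonal entry, and (16) follows. ∎

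**Theorem 2.** Consider the cascade under Assumptions 1 and 2, with any period $\tau>0$ and an exciting input. For every initial state there is $N$ such that $(\lambda,A,B)$ is the only triple in $L^2(0,1)\times\mathbb R^{n\times n}\times\mathbb R^n$ consistent with $z_0,\dots,z_N$. For a fixed plant and input sequence, one $N$ serves for all initial states in a bounded set.

*Proof.* By Theorem 1 and Lemma 6, it suffices to exclude (16) for all $\alpha$ and all $\delta\ne0$ with a single $N$.

*Step 1: modes of the cascade.* Choose a set $J$ of $n+2$ indices $k$ for which $e^{\mu_k\tau}$ is not an eigenvalue of $e^{A\tau}$. For $k\in J$ put
$$\xi_k=(\mu_kI-A)^{-1}B,\qquad e_k=(\varphi_k/\varphi_k(0),\,\xi_k),\qquad\chi_k=(\xi_k,1).$$
The free motion from $e_k$ has $Z(s)=e^{\mu_ks}\chi_k$. Since $\delta^T\chi_k=r_\delta(\mu_k)/\det(\mu_kI-A)$, any $n+1$ of the vectors $\chi_k$ form a basis of $\mathbb C^{n+1}$.

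The number $e^{\mu_k\tau}$ is an algebraically simple eigenvalue of $\mathcal T$, with right eigenvector $e_k$ and left eigenvector $(\varphi_k,0)$. Also,
$$\langle g,\varphi_k\rangle=\varphi_k(1)\int_0^\tau e^{\mu_ks}\,ds\neq0.$$
Thus the residue of $(I-\zeta\mathcal T)^{-1}\mathbf g$ at $\zeta=e^{-\mu_k\tau}$ is a nonzero multiple of $e_k$. Every vector orthogonal to $\mathcal R$ annihilates this meromorphic function, so $e_k\in\mathcal R$.

*Step 2: approximation by data.* Fix $\eta>0$. By Lemma 5, for $N$ large there are admissible $c^k$ with $\|\sum_jc_j^kz_j-e_k\|<\eta$ for all $k\in J$. By (8), the function $\sum_jc_j^kZ(t_j+s)$ belongs to a free motion on $[0,2\tau]$. On $[\tau,2\tau]$, its $C^1$ norm is bounded by a constant times the norm of the initial state, by Lemma 1. Hence

$$\sum_jc_j^kZ(t_{j+1}+s)=e^{\mu_k(\tau+s)}\chi_k+f_k(s),\qquad\|f_k\|_{C^1[0,\tau]}\le C\eta.\tag{17}$$

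*Step 3: estimates uniform in $\alpha$.* Put $m(\alpha)=(1+|e^{-\alpha\tau}|)/(1+|\alpha|)$. A direct estimate for $|\alpha|\le1$, and one integration by parts otherwise, give
$$\Big|\int_0^\tau e^{-\alpha s}f_k(s)\,ds\Big|\le C\eta\,m(\alpha).$$
The points $e^{-\mu_k\tau}$, $k\in J$, are distinct. Therefore $|e^{-\alpha\tau}-e^{-\mu_k\tau}|\ge(1+|e^{-\alpha\tau}|)/C$ for all but at most one $k\in J$. For these indices,
$$\Big|\int_0^\tau e^{(\mu_k-\alpha)s}\,ds\Big|=\frac{|e^{\mu_k\tau}e^{-\alpha\tau}-1|}{|\mu_k-\alpha|}\ge\frac{m(\alpha)}{C}.$$
Suppose that (16) holds. Multiply (17) by $e^{-\alpha s}\delta^T$ and integrate. The left side vanishes, so $|\delta^T\chi_k|\le C\eta|\delta|$ for at least $n+1$ indices. By Step 1, $|\delta|\le C\eta|\delta|$.

The constant depends only on the plant and $\tau$. Choosing $\eta$ small forces $\delta=0$, whatever $\alpha$ is. Uniformity in the initial state follows from Lemma 5 and the compactness of $\mathcal T$. ∎

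The theorem applies even when $e^{A\tau}=I$. The PDE drives the ODE with infinitely many real exponentials, and the responses to them distinguish matrices with the same exponential.

## V. Sampled-Data Adaptive Control Design

### A. Adaptive Control Design

Choose $\tau>0$, $\sigma>0$ and an exciting sequence $(s_j)$. For example, let $s_j=1$ when $j$ is a perfect square and $s_j=0$ otherwise.

In the first phase, set $t_j=j\tau$ and $U_j=\|z(0)\|s_j$. This phase ends at the first event at which (11) holds and (14) has a unique minimizer $(\hat A,\hat B)$. In the second phase, use the period and gain that Lemma 2 assigns to $(\hat\lambda,\hat A,\hat B)$.

### B. Main Result

**Theorem 3.** For every cascade (1)–(3) under Assumptions 1 and 2, there are constants $N_*$ and $R$, independent of the initial state, such that the closed loop has the following properties.

1. All inter-event times lie in $[\tau,2\tau]$.
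2. If $z(0)\neq0$, the first phase ends by event $N_*$, with $(\hat\lambda,\hat A,\hat B)=(\lambda,A,B)$.
3. For all $z(0)\in L^2(0,1)\times\mathbb R^n$ and $t\ge0$,
$$\|z(t)\|+|U(t)|\le Re^{-\sigma t}\|z(0)\|.$$

*Proof.* The first property holds by construction. If $z(0)=0$, the state and input vanish identically.

Otherwise divide the samples and inputs by $\|z(0)\|$. After rescaling $c$, this changes neither the problem (10), nor the test (11), nor the minimizers of (14). We may thus assume that $\|z(0)\|=1$ and $U_j=s_j$. Theorems 1 and 2 give one $N_*$ at which the stopping conditions hold for all such states.

The estimates are exact whenever the conditions first hold. For $\lambda$ this is Lemma 4. For $(A,B)$ it holds because the true pair minimizes (14). During the first phase, $\|z(t)\|+|U(t)|\le C\|z(0)\|$, with $C$ depending on $N_*$. Lemma 2 then gives the third property. ∎

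The same proof applies to (4) for $d=2,3$, provided that every eigenvalue $\mu_k\ge-\sigma$ is simple and has $b_k\neq0$.

## VI. Self-Triggered Identification with a Fixed Number of Events

Under periodic sampling, our bound on the number of events depends on the plant. The following experiment removes this dependence. All random choices are independent and uniform.

1. For $i=1,\dots,d+1$, hold a random input $V_i\in[1,2]$ for time $2\tau$. Let $w_i^-,w_i,w_i^+$ be the samples at the start, middle and end of this block. Compute
$$M=\frac{\sum_i\big(\|\Delta w_i\|+\tau^{-1}\|w_i-w_i^-\|+\tau^{-1}\|w_i^+-w_i\|\big)}{\min_{\overline\Omega}\sum_i|w_i|}.\tag{18}$$
2. Take a small $\varepsilon=\varepsilon(M)\le\min\{1,\tau\}$, specified in the proof. From the current profile $v_0$, hold $V=(1+\|v_0\|)/\varepsilon^2$ for time $\tau$ and sample $v_1$. Then hold $V'=(1+\|v_1\|)/\varepsilon^2$ for time $\tau+\varepsilon$ and sample again.
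3. For the cascade only, hold a random input $V''\in[1,2]$. Take $2n+3$ further samples, at random intervals in $[\tau,2\tau]$.

**Theorem 4.** Under Assumptions 1 and 2, for every $\tau>0$, every plant and every initial state, the following hold with probability one.

1. For (4), $\lambda$ is the only consistent coefficient in $L^2(\Omega)$ after the $2d+4$ intervals of Steps 1 and 2.
2. For the cascade, $(\lambda,A,B)$ is the only consistent triple after $2n+9$ intervals, hence by time $2(2n+9)\tau$.

*Proof.* *Step 1 bounds all consistent coefficients.* By (5),
$$w_i=h_i+\sum_{l<i}V_lh_{il}+V_ig,$$
where $h_i,h_{il}\in H^2$ are deterministic and $\min g>0$. If all the $w_i$ vanish at a point $x$, solving this triangular system gives $(V_1,\dots,V_{d+1})=F(x)$ for a deterministic map $F$. Its components lie in $W^{1,6}(\Omega)$, which is an algebra containing $H^2$ and $1/g$.

The set $F(\overline\Omega)$ is null in $\mathbb R^{d+1}$, by the following classical argument (cf. [27]). Extend $F$ to $\mathbb R^d$ and cover $\overline\Omega$ by the $O(a^{-d})$ cubes $Q$ of a grid with mesh $a$. The inequalities of Morrey and Hölder give
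$$\sum_Q(\operatorname{diam}F(Q))^d\le Ca^{d(1-d/6)}\sum_Q\|\nabla F\|_{L^6(Q)}^d\le C.$$
The largest diameter tends to zero with $a$, so the sum of the $(d+1)$th powers tends to zero.

Thus the denominator in (18) is almost surely positive. Applying Lemma 3 to each block gives $\|\lambda'\|\le M$ for every consistent $\lambda'$, including $\lambda$.

*Step 2 determines $\lambda$.* Here the constants depend only on $M$ and the known data. For a consistent $\lambda'$, put $f=\lambda-\lambda'$ and $D(t)=S_\lambda(t)-S_{\lambda'}(t)$. From (5),
$$\ddot S_\lambda(t)=H_\lambda e^{tH_\lambda}(\Delta\ell+\lambda\ell)-H_\lambda^2e^{tH_\lambda}\ell.$$
Lemma 1(b) therefore gives $\|\ddot D(t)\|\le C\|f\|$ on $[\tau,2\tau]$.

The two plants agree at the end of each pulse. By (5) and Lemma 1(b),
$$\|D(\tau)\|+\|D(\tau+\varepsilon)\|\le C\|f\|\Big(\frac{\|v_0\|}{V}+\frac{\|v_1\|}{V'}\Big)\le C\varepsilon^2\|f\|.$$
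Taylor's formula now yields $\|\dot D(\tau)\|\le C\varepsilon\|f\|$.

At the end of the first pulse both plants have the profile $v_1$. Subtracting their equations there gives
$$fv_1=V\dot D(\tau)+\big(H_\lambda e^{\tau H_\lambda}-H_{\lambda'}e^{\tau H_{\lambda'}}\big)v_0,$$
so $\|fv_1\|\le CV\varepsilon\|f\|$. On the other hand, Lemma 1 gives $v_1\ge V(1/L(M)-C\varepsilon^2)$. Choose $\varepsilon$ with $C(\varepsilon+\varepsilon^2)<1/L(M)$. Then $f=0$.

*Step 3 determines $(A,B)$.* This step starts at $t_6$, and we condition on the past. Regard $V''$ as held forever. Then $Z$ is analytic for $t>t_6$, and by (6),
$$u_t(0,t)=\sum_ka_k\varphi_k(0)e^{\mu_k(t-t_6)},\qquad a_k=\mu_k\langle u[t_6],\varphi_k\rangle+\varphi_k(1)V''.$$
Almost surely all $a_k$ are nonzero. If $\delta^TZ\equiv0$, applying $\det(\frac{d}{dt}I-A)$ gives $r_\delta(\frac d{dt})u(0,t)=0$. Uniqueness of Dirichlet series then gives $r_\delta(\mu_k)=0$ for all $k$, so $\delta=0$.

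Hence, for $\delta\ne0$, the function
$$I(t;\alpha,\delta)=\int_{t_6}^te^{-\alpha s}\delta^TZ(s)\,ds$$
is analytic in $t>t_6$ and not identically zero. Normalize one coordinate of $\delta$ to $1$. There are finitely many ways to do so, and each leaves $2n+2$ real parameters in $(\alpha,\delta)$.

Every zero $t>t_6$ of $I$ is a simple zero of the real or imaginary part of some derivative $\partial_t^mI$. By the implicit function theorem, these zeros lie on countably many smooth graphs over open sets of parameters. The tuples of $2n+3$ times that are all zeros for a common $(\alpha,\delta)$ therefore lie in countably many smooth images of open subsets of $\mathbb R^{2n+2}$. They form a null set in $\mathbb R^{2n+3}$.

The sampling times have a density, so almost surely (16) fails for every $\alpha$ and every $\delta\neq0$. Lemma 6 completes the proof. ∎

## VII. An Example Without Excitation

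Under continuous measurement, any trajectory that passes through a nowhere-vanishing profile determines $\lambda$. Under sampling, even an infinite record of such profiles may fail to reveal whether the plant is stable.

**Theorem 5.** Consider (2), (3). For every sufficiently large $\tau$, there are $\lambda_+,\lambda_-\in L^2(0,1)$ and a smooth positive profile $\psi$ with the following properties. The plant with $\lambda_+$ is open-loop unstable, and the plant with $\lambda_-$ is exponentially stable. With $u_0=-\psi$ and $U_j=(-1)^j$, both produce $u_j=(-1)^{j+1}\psi$ for all $j$.

*Proof.* Let $\lambda_*$ be the constant coefficient whose top eigenvalue is $0$. Denote its positive normalized eigenfunction by $\varphi_*$ and its second eigenvalue by $-4\gamma$. On a small closed $L^2$ ball $\mathcal B$ about $\lambda_*$, we have $|\mu_0|\le\gamma$ and $\mu_1\le-3\gamma$. For $\lambda\in\mathcal B$ define
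$$P(\lambda)=\varphi_0(1)\varphi_0,\qquad Q_\tau(\lambda)=\sum_{k\ge1}\Big(1+\tanh\frac{\mu_k\tau}{2}\Big)\varphi_k(1)\varphi_k.$$

These maps are bounded and Lipschitz from $\mathcal B$ to $L^2$, uniformly in $\tau\ge1$. To see this, take $\ell=x^2/(2+q)$ and note that
$$\sum_k\frac{\varphi_k(1)\varphi_k}{\kappa-\mu_k}=\ell+(\kappa-H_\lambda)^{-1}(\ell''+\lambda\ell-\kappa\ell).$$
By (A.1), at distance at least $\gamma$ from the spectra this function is bounded and Lipschitz in $\lambda$, with constant $C(1+|\kappa|)^2$. Its Cauchy integral over $|\kappa|=2\gamma$ is $P$. Its Cauchy integral against $1+\tanh(\kappa\tau/2)$ over the boundary of $\{\operatorname{Re}\kappa\le-2\gamma,\ |\operatorname{Im}\kappa|\le\gamma\}$ is $Q_\tau$. On this last contour, $|1+\tanh(\kappa\tau/2)|\le Ce^{\operatorname{Re}\kappa}$ for all $\tau\ge1$.

Set $\psi=\frac\tau4\varphi_*(1)\varphi_*+\ell$, so that $\psi\ge\tau/C$. For $\theta\in[-1,1]$, consider the equation

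$$\psi''+\lambda\psi=(1+\theta)P(\lambda)+Q_\tau(\lambda).\tag{19}$$

It is equivalent to
$$\lambda=\lambda_*+\frac{(1+\theta)P(\lambda)+Q_\tau(\lambda)-\ell''-\lambda_*\ell}{\psi}.$$
For large $\tau$ the right side is a contraction of $\mathcal B$. Its fixed point $\lambda_\theta$ is continuous in $\theta$ and satisfies $\|\lambda_\theta-\lambda_*\|\le C/\tau$.

Pair (19) with $\varphi_k$, using $\psi'(0)=0$ and $\psi'(1)+q\psi(1)=1$. This gives

$$\mu_0\langle\psi,\varphi_0\rangle=\theta\varphi_0(1),\qquad\mu_k\langle\psi,\varphi_k\rangle=\varphi_k(1)\tanh\frac{\mu_k\tau}{2}\quad(k\ge1).\tag{20}$$

Thus $\mu_0\tau/2=\theta\,a(\theta)$, where $a(\theta)=\tau\varphi_0(1)/(2\langle\psi,\varphi_0\rangle)$. The function $a$ is continuous and tends to $2$ uniformly as $\tau\to\infty$.

Since $\tanh1>1/2$, for large $\tau$ the equation $\theta=\tanh(\theta a(\theta))$ has roots $\theta_+\in(1/2,1)$ and $\theta_-\in(-1,-1/2)$. Put $\lambda_\pm=\lambda_{\theta_\pm}$. The top eigenvalue has the sign of $\theta_\pm$, and the second identity in (20) now holds for $k=0$ as well. For every $k$, therefore,
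$$(1+e^{\mu_k\tau})\langle\psi,\varphi_k\rangle=\varphi_k(1)\frac{e^{\mu_k\tau}-1}{\mu_k}=\langle g,\varphi_k\rangle.$$
So $(I+T)\psi=g$ for both plants, and (7) gives the stated samples. ∎

## VIII. Conclusion

Under an exciting input, finitely many exact state samples determine the reaction coefficient and the controllable ODE of the cascade. This holds at any sampling period and without parameter bounds, and it yields exponential regulation at any rate. Randomized self-triggering makes the number of samples independent of the unknown parameters.

The results have limits. We give no explicit bound on $N_*$ or on the overshoot $R$, and the pulses in Theorem 4 may be very large. Problem (14) is nonconvex, and we make no claim about its computational cost. Noise is treated only in the reconstruction of $\lambda$. We do not know whether periodic sampling also admits a plant-independent number of samples.

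## Appendix: Proof of Lemma 1

*(a)* Elliptic regularity gives $\|v\|_{H^2}\le C(\|\Delta v\|+\|v\|)$ on $\mathcal D$. The Gagliardo–Nirenberg inequality gives $\|v\|_\infty\le C\|v\|_{H^2}^{d/4}\|v\|^{1-d/4}$. Since $d\le3$,
$$\|\lambda v\|\le M\|v\|_\infty\le\tfrac12\|\Delta v\|+C(M)\|v\|.$$
The Kato–Rellich theorem [26, Thm. X.12] and this inequality yield (a).

*(b)* Let $R_\lambda(\kappa)=(\kappa-H_\lambda)^{-1}$, with $\kappa$ at a fixed positive distance from both spectra. By (a), $R_{\lambda'}(\kappa)$ maps $L^2$ into $L^\infty$ with norm at most $C(1+|\kappa|)$. The identity $R_\lambda-R_{\lambda'}=R_\lambda(\lambda-\lambda')R_{\lambda'}$ gives

$$\|R_\lambda(\kappa)-R_{\lambda'}(\kappa)\|\le C(1+|\kappa|)\|\lambda-\lambda'\|.\tag{A.1}$$

Let $\omega_M\ge0$ bound both spectra from above, and let $\Gamma$ be the boundary of $\{\operatorname{Re}\kappa\le\omega_M+1,\ |\operatorname{Im}\kappa|\le\pi/\tau\}$. Each $F$ in (b) is holomorphic near this half-strip and decays exponentially in it as $\operatorname{Re}\kappa\to-\infty$. Hence
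$$F(H_\lambda)=\frac1{2\pi\mathrm i}\int_\Gamma F(\kappa)R_\lambda(\kappa)\,d\kappa,$$
and (b) follows from (A.1). The argument applies to $e^{t\kappa}$ for every fixed $t>0$.

*(c)* By the strong maximum principle and Hopf's lemma, the kernel of $e^{tH_0}$ is positive on $\overline\Omega\times\overline\Omega$. For nonnegative $f_1,f_2$, the Cauchy–Schwarz inequality gives
$$\big(e^{tH_0}\sqrt{f_1f_2}\big)^2\le(e^{tH_0}f_1)(e^{tH_0}f_2).$$
For bounded $\lambda$, apply this repeatedly to the Trotter products $(e^{tH_0/m}e^{\pm t\lambda/m})^mv$ with $v\ge0$. The factors $e^{\pm t\lambda/m}$ cancel in the product. In the limit,

$$e^{tH_{\pm\lambda}}v\ge0,\qquad(e^{tH_0}v)^2\le(e^{tH_\lambda}v)(e^{tH_{-\lambda}}v).\tag{A.2}$$

By (b) and density, (A.2) holds for all $\lambda\in L^2$. Thus $T$ maps every nonzero $v\ge0$ to a continuous function that is positive on $\overline\Omega$. By the Perron–Frobenius theorem [26, Thm. XIII.43], the top eigenvalue of $T$ is simple and has a nonnegative eigenfunction. Then $\varphi_0=e^{-\mu_0\tau}T\varphi_0$ is positive on $\overline\Omega$.

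Finally, choose nonnegative $f_m\in L^2$ converging weakly, as measures on $\overline\Omega$, to $\beta$ times surface measure. The operator $J_\lambda=\int_0^\tau e^{sH_\lambda}ds$ is self-adjoint, and it is compact from $L^2$ into $C(\overline\Omega)$. Hence $J_\lambda f_m$ converges in $L^2$, and by (6) its limit is $S_\lambda(\tau)$. Take square roots in (A.2) with $v=f_m$, integrate in time, apply Cauchy–Schwarz, and pass to the limit. This gives
$$S_{\pm\lambda}(\tau)\ge0,\qquad S_0(\tau)^2\le S_\lambda(\tau)S_{-\lambda}(\tau).$$
The function $S_0(\tau)$ has a positive minimum, while (5) and (a) bound $S_{-\lambda}(\tau)$ from above in terms of $M$. This proves (c). ∎
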